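# Effective Dimensions of Partially Observed Bayesian Networks with Long Loops

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The complexity of a Bayesian network with latent variables is measured by its effective dimension. For trees and polytrees, this number is known to reduce to the effective dimensions of latent class models. We extend the reduction to networks with loops, for arbitrary cardinalities, degrees and treewidth, provided the loops are long. An integer version of Pearl's propagation assigns a width to every edge and a latent class model to every latent node. The resulting formula is exact whenever every undirected cycle is more than four times as long as the number of rounds the propagation needs, and the factor four is optimal. For example, the condition holds if variables have at most $q$ states, every latent node has an observed descendant within $k$ steps, and no cycle is shorter than $8q(k+1)$. For all other networks we bound the error of the formula. The expected error is $o(n)$ for sparse Erdős–Rényi networks with $n$ nodes and bounded cardinalities, when each node is observed independently with a fixed positive probability.

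**Keywords:** Effective dimension; Multiply connected networks; Latent nodes; Decomposition; Girth

## 1. Introduction

A score for comparing Bayesian network models must weigh fit against complexity. The BIC score measures complexity by counting free parameters. With latent variables this count can be too high, because some changes of the parameters leave the observed distribution unchanged. Geiger *et al.* (1996) therefore replaced it by the *effective dimension*, the generic rank of the Jacobian of the map from parameters to observed distributions. That matrix has exponentially many rows, and evaluating one entry requires inference in the network. One would like to read its rank from the graph instead.

This has been achieved for networks without loops. Zhang and Kočka (2004) reduced trees to latent class (LC) models. Chen, Kočka and Zhang (2005) did the same for polytrees. They found that in a regular polytree, the number of redundant parameters is a sum over the Markov boundaries of the latent nodes. Both arguments cut the network in two at a single place, which cannot be done on a loop.

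Results for networks with loops are of other kinds. Rusakov and Geiger (2003) split a network into disjoint neighborhoods of latent nodes, but a connected group of latent nodes stays in one piece. Evans (2018) determined the dimension when the latent state spaces are unrestricted. Identifiability has been proved for particular small networks (Allman *et al.*, 2015), and for binary latent nodes with suitably arranged children (Gu and Dunson, 2023; Lee and Gu, 2025). For tensor networks, Bernardi *et al.* (2023) gave an upper bound on the dimension. They showed that it is attained when every node carries an observed index at least as large as the product of its other indices. Anandkumar and Valluvan (2013) learned pairwise latent models whose loops are long compared with the distance from latent to observed nodes. Their hypothesis is the closest to ours, but their estimates are approximate and assume correlation decay.

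In this paper we show that the reduction to LC models remains exact in the presence of long loops. We prove three theorems. The first decomposes a network at many edges simultaneously, even though none of these edges need separate it. The second turns this decomposition into a formula with one LC model for each latent node. The formula is exact when the girth exceeds four times a quantity that we call the depth, and it has an explicit error bound otherwise. The third shows that the expected error is small for sparse networks with few short loops, bounded cardinalities and randomly chosen observed nodes. A binary example shows that the factor four cannot be lowered.

The proofs do not use the polytree theorems. In particular, they give a complete proof of the Markov boundary decomposition, whose two main lemmas Chen *et al.* only sketched. From that paper we take the use of negative parameters and the conversion to LC models. Our main step is to weaken all edges at once, so that the leading terms of cumulants behave exactly as they do on trees. The expansion is related to the loop series of Chertkov and Chernyak (2006) and to the tree cumulants of Zwiernik and Smith (2012). The change-of-basis argument that follows it is familiar from tensor networks (Molnár *et al.*, 2018).

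## 2. Background

### 2.1. Graphs and Bayesian Networks

A Bayesian network model $M$ consists of a DAG, a finite cardinality $|v|\ge 2$ for each node $v$, and a set of observed nodes. The other nodes are *latent*. Auxiliary variables introduced later may have a single state.

We write $Pa(v)$ for the parents of $v$, and $In(v)$ and $Out(v)$ for the edges entering and leaving $v$. The edge $u\to v$ has *tail* $u$ and *head* $v$. Paths, cycles and distances ignore directions unless they are called directed. The *girth* is the length of a shortest cycle. It is infinite for a polytree.

### 2.2. LC Models and Regularity

An *LC model* has one latent root, whose children are observed leaves. For an edge $e=u\to v$ of any network, put
$$A_e=1+(|v|-1)\prod_{w\in Pa(v)\setminus\{u\}}|w|.$$
For a latent node $H$, consider the numbers $\prod_{u\in Pa(H)}|u|$ and $A_e$, $e\in Out(H)$. Following Chen *et al.* (2005), we call $H$ *regular* if $|H|$ is at most the product of these numbers with any one of them omitted. A network is regular if all its latent nodes are. Our three theorems do not assume regularity.

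Let $M^H$ be the model formed by the edges into $H$ and into its children, with every node except $H$ observed. If the girth is at least five, $M^H$ is a polytree on $H$ and its Markov boundary.

### 2.3. Effective Dimensions

The *standard dimension* of $M$ is
$$ds(M)=\sum_v(|v|-1)\prod_{u\in Pa(v)}|u|.$$
The observed distribution is a polynomial function of the parameters. The *effective dimension* $de(M)$ is the maximal rank of its Jacobian. This rank is attained at *generic* parameters, that is, outside the zero set of a nonzero polynomial. It equals the dimension of the set of observed distributions.

Call a real vector *normalized* if its entries sum to one, and a matrix normalized if all its columns are. We allow conditional probability tables to be arbitrary normalized matrices, possibly with negative entries. This does not change the generic rank. We continue to use the language of probability for such tables.

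## 3. Effective Dimensions of Networks with Loops

We now state the three theorems, leaving their proofs to later sections. Our running example is a ring of latent nodes with edges $H_1\to H_2\to\dots\to H_n$ and $H_1\to H_n$. Each $H_i$ has three states and one observed binary child $O_i$. The standard dimension is $9n+8$.

### 3.1. Decomposition at Edges

Partition the nodes of $M$ into *parts*, and call the edges between different parts *links*. Parts and links form a multigraph $Q$, in which two parallel links count as a cycle of length two. The parts themselves may contain arbitrary loops.

Give each link $e=u\to v$ a *width* $r_e\ge1$, and replace it by $u\to Z_e\to v$, where $Z_e$ is latent with $r_e$ states. Call the resulting model $M(r)$. If $r_e=|u|$ for every link, then $M(r)$ and $M$ represent the same distributions.

The *table* $T_B$ of a part $B$ is the conditional distribution of its observed nodes and its outgoing variables $Z_e$, given its incoming variables $Z_e$. It is obtained by multiplying the tables of the nodes of $B$ and of the outgoing $Z_e$, and summing over the latent nodes of $B$. Let $\dim B$ be the dimension of the set of all possible $T_B$.

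Fix an integer $t\ge 1$. The *ball* of $B$ consists of the parts within distance $t$ of $B$. We call $B$ *clear* if no cycle of $Q$ of length at most $4t$ meets its ball. The ball then induces a tree.

Let $e$ be a link at a clear part, and let $A$ be either end of $e$. The *branch* of $e$ at $A$ consists of the parts reachable from $A$ by at most $t-1$ links without using $e$. Detach the branch from the rest of the network as follows. For each link $f\ne e$ leaving it, sum over $Z_f$. For each link $f\neq e$ entering it, give $Z_f$ an independent distribution of its own.

Multiplying the tables of the branch and summing over its internal links gives the *branch matrix*. Its rows are indexed by the joint states of the observed nodes of the branch, and its columns by the states of $Z_e$. We call $e$ *visible* if both its branch matrices have generic rank $r_e$.

A part is *good* if it is clear and all its links are visible. A link is good if it has a good end.

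**THEOREM 1.** *For any partition, any widths and any $t\geq 1$, put*
$$N=\sum_B\dim B-\sum_{e\text{ good}}r_e(r_e-1).$$
*Then*
$$N-\sum_{B\text{ not good}}\dim B\;\le\; de(M(r))\;\le\; N. \tag{1}$$
*In particular, if $Q$ has girth greater than $4t$ and every link is visible, then*
$$de(M(r))=\sum_B\dim B-\sum_e r_e(r_e-1). \tag{2}$$

In the running example, take the parts $\{H_i,O_i\}$ and give every link width three. The first part has dimension 17, the last has dimension 9, and the others have dimension 15. Two consecutive binary nodes give a branch matrix of rank three, so we can take $t=2$. For $n\ge9$ we obtain
$$de(M)=17+15(n-2)+9-6n=9n-4.$$

### 3.2. Rank Propagation and LC Models

From now on every node is a part by itself, unless stated otherwise. We find suitable widths and test visibility by passing integers along the edges, on the pattern of the propagation of Pearl (1988).

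Each edge $e=u\to v$ carries two *messages*: $\pi_e$, sent by $u$, and $\lambda_e$, sent by $v$. One *round* replaces all messages simultaneously by
$$\pi_e\leftarrow\begin{cases}|u| & u\text{ observed},\\[2pt] \min\Big\{|u|,\ \prod_{f\in In(u)}\pi_f\prod_{f\in Out(u)\setminus\{e\}}\lambda_f\Big\} & u\text{ latent},\end{cases} \tag{3}$$
$$\lambda_e\leftarrow\min\Big\{|u|,\ 1+(b_v-1)\prod_{f\in In(v)\setminus\{e\}}\pi_f\Big\}. \tag{4}$$
Here $b_v=|v|$ if $v$ is observed, and $b_v=\min\{|v|,\prod_{f\in Out(v)}\lambda_f\}$ if $v$ is latent. We call $|u|$ the *cap* of both messages. The messages used on the right side of a rule are its *inputs*.

The rules are monotone. The *descending run* starts with all messages at their caps and decreases to the greatest fixed point $(\pi^*,\lambda^*)$. We define the widths by
$$r_e=\min\{\pi^*_e,\lambda^*_e\}.$$
The *ascending run* starts with all messages equal to one. Its values $(\pi^{(t)},\lambda^{(t)})$ after $t$ rounds are nondecreasing in $t$ and never exceed $(\pi^*,\lambda^*)$. The *depth* of $M$ is the least $t\ge1$ such that
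$$\min\{\pi^{(t)}_e,\lambda^{(t)}_e\}=r_e \tag{5}$$
for every edge. It is infinite if there is no such $t$. A polytree has finite depth, because its messages eventually cease to depend on their starting values.

Put $a_v=\prod_{e\in In(v)}r_e$. For a latent node $v$, let $L_v$ be the LC model with $|v|$ classes whose observed variables have cardinalities $a_v$ and $r_e$, $e\in Out(v)$. Define
$$d_v=\begin{cases}a_v(|v|-1)+|v|\sum_{e\in Out(v)}(r_e-1)& v\text{ observed},\\[2pt] de(L_v)-(a_v-1)& v\text{ latent},\end{cases}$$
$$\beta(M)=\sum_v d_v-\sum_e r_e(r_e-1). \tag{6}$$

Given $t$, call a node *settled* if it is clear and (5) holds for all its edges. Errors will be measured by the weights
$$w_v=(|v|-1)\Big(\prod_{u\in Pa(v)}|u|+|v|\cdot\#Out(v)\Big).$$

**THEOREM 2.** *For every Bayesian network model $M$ and every $t\ge1$,*
$$|de(M)-\beta(M)|\le\sum_{v\text{ not settled}}w_v. \tag{7}$$
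*In particular, if $M$ has finite depth $d$ and girth greater than $4d$, then $de(M)=\beta(M)$. If such a model is also regular, then*
$$de(M)=ds(M)-\sum_{H\text{ latent}}\big(ds(M^H)-de(M^H)\big). \tag{8}$$

Equation (8) is the Markov boundary decomposition of Chen *et al.*, now for networks with loops.

In the running example, the ring edges get width three, the other edges get width two, and the depth is three. Equation (6) again gives $9n-4$.

The depth can be bounded directly from the graph, whatever the degrees are.

**PROPOSITION 1.** *Suppose all cardinalities are at most $q$, and every latent node has a directed path of length at most $k$ to an observed node. Then the depth is at most $(2q-1)(k+1)$. Hence $de(M)=\beta(M)$ if the girth is at least $8q(k+1)$.*

For equal cardinalities the answer has a closed form.

**COROLLARY 1.** *Suppose all nodes have $q$ states, every latent node has a child, and every latent root has at least two children. Suppose also that the girth exceeds four times the depth. Then*
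$$de(M)=ds(M)-q(q-1)\,m,$$
*where $m$ counts the latent roots with exactly two children and the latent non-roots with exactly one child.*

### 3.3. Randomly Observed Networks

When the observed nodes are chosen at random, no hypothesis on the depth is needed for an approximate result.

**THEOREM 3.** *Fix a DAG with cardinalities at most $q$, and let each node be observed independently with probability $\alpha>0$. Then for every $t\geq1$,*
$$\mathbb E\,|de(M)-\beta(M)|\le\sum_{v\text{ not clear}}w_v+2\,(1-\alpha^{q-1})^{\lfloor t/2\rfloor}\sum_v\deg(v)\,w_v. \tag{9}$$
*In particular, fix $c$, $q$ and $\alpha$. Let the underlying graph have $n$ nodes, with each pair joined independently with probability $c/n$. Choose an acyclic orientation and cardinalities at most $q$ in any way, before the observed nodes are drawn. Then $\mathbb E\,|de(M)-\beta(M)|=o(n)$.*

### 3.4. The Factor Four Is Optimal

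**PROPOSITION 2.** *For every $t\ge1$ there is a regular binary network with the following two properties.*

1. *It has a partition and widths for which $Q$ has girth $4t$, all links are visible, and (2) fails.*
2. *It has depth $d=t+1$ and girth $4d-4$, and $de(M)<\beta(M)$.*

**Proof:** Take latent roots $H,H'$ with observed children $D,D'$ respectively. Join each root to each of two further observed nodes $C,C'$ by a directed path of length $t$ through new latent nodes. All widths equal two, the girth is $4t$, and the depth is $t+1$. Equation (6) gives $\beta(M)=14$.

For the first property, let $\{H,D\}$ and $\{H',D'\}$ be parts, and let all other parts be single nodes. Every branch then has an observed node that can be made an exact copy of $Z_e$, so all links are visible. The right side of (2) is
$$7+7+4+4+8(t-1)-8t=14.$$

It remains to show that $de(M)\le13$. For a distribution $P$ of $(D,D',C,C')$, form the $2\times2$ matrix
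$$S(x,y)=\sum_{i,j}x_iy_j\,P(D=i,D'=j,C,C').$$
Its determinant is quadratic in $x$ and in $y$, so its coefficients form a $3\times3$ matrix $R(P)$.

For a generic distribution of the model, invertible linear changes of $x$ and $y$ give $S=\sum_{h,h'}\xi_h\eta_{h'}P(C,C'\mid h,h')$. Each of these four matrices has rank one. Hence $\det S$ has no term $\xi_h^2\eta_{h'}^2$, and its coefficient matrix has a $2\times2$ zero block. Therefore $\det R(P)=0$ throughout the model.

The model also lies in the irreducible 14-dimensional set of distributions in which $D$ and $D'$ are independent. The polynomial $\det R$ does not vanish on all of this set. To see this, let $(D,D')$ be uniform. Let $C=C'$ be uniform when $D=D'$, and let $(C,C')=(1,2)$ otherwise. Then $\det S=(x_1y_1+x_2y_2)^2/64$, so $R$ is nonsingular. Hence $de(M)\le13$. Q.E.D.

Related exceptions for tensor networks on short cycles appear in Section 5 of Bernardi *et al.* (2023).

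## 4. Proof of Theorem 1

The observed marginal on a ball is not the distribution of a tree model, because the boundary of the ball is connected through the rest of the network. We first show that the tree distributions of all clear balls, taken together, nevertheless give a lower bound on the effective dimension. We then determine how much they reveal about the tables.

### 4.1. Weakening the Links

We define a normalized vector $p_e$ for each link. If $e$ leaves the part $A$, then $p_e$ is the distribution of $Z_e$ under $T_A$ when the incoming variables $Z_f$ are independent with distributions $p_f$. This is not circular, since $Z_e$ depends only on those $Z_f$ that are its ancestors in $M(r)$. The $p_e$ are polynomials in the entries of the tables $T_B$.

Let $\mathbf 1$ denote the all-ones vector. Given real numbers $\varepsilon_e$, insert the matrix
$$C_e=\varepsilon_eI+(1-\varepsilon_e)\,p_e\mathbf 1^{T}$$
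between $Z_e$ and the head of each link $e$. Let $P_\varepsilon$ be the resulting observed distribution. It has degree at most one in each $\varepsilon_e$. Setting $\varepsilon_e=0$ cuts the link, and the head then receives an independent variable with distribution $p_e$. Note that
$$C_ep_e=p_e,\qquad \mathbf 1^TC_e=\mathbf 1^T. \tag{10}$$

Each $C_e$ is normalized and can be absorbed into the table of the head of $e$. So for fixed $\varepsilon$, the distribution $P_\varepsilon$ is obtained by a polynomial substitution in the parameters of $M(r)$. By the chain rule, any family of polynomials in $P_\varepsilon$ has Jacobian rank at most $de(M(r))$ with respect to the original parameters.

Let $S$ be a subtree of the ball of a clear part. Put $\varepsilon_e=1$ on the links of $S$ and $\varepsilon_e=0$ elsewhere. The resulting marginal on the observed nodes of $S$ is the *tree distribution* $P_S$.

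### 4.2. Leading Terms of Cumulants

Let $J$ be a nonempty set of parts in the ball of a clear part. Let $S_J$ be the smallest subtree of that ball containing $J$, and let $s_J$ be its number of links.

**LEMMA 1.** *Any set of links of $Q$ that connects $J$ either is the link set of $S_J$ or has more than $s_J$ links.*

**Proof:** A path in the ball has length at most $2t$. It is the unique shortest path in $Q$ between its ends, since otherwise a cycle of length at most $4t$ would meet the ball.

A set of links that connects $J$ contains a minimal tree $S'$ connecting $J$, say with $s'$ links. A walk around $S'$ orders $J$ cyclically. The paths in $S'$ between consecutive members cover $S'$ and have total length $2s'$.

The corresponding paths in $S_J$ have total length at least $2s_J$, because each link of $S_J$ splits $J$ into two nonempty sets. Each of these paths is the unique shortest one between its ends. Hence $s'\ge s_J$, with equality only if $S'=S_J$. Q.E.D.

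**LEMMA 2.** *The family of all tree distributions $P_S$ has Jacobian rank at most $de(M(r))$ at every parameter value.*

**Proof:** For each $B\in J$, let $\phi_B$ be the indicator of a joint state of the observed nodes of $B$. If $B$ has no observed nodes, let $\phi_B=1$. Let $\mu_J$ be the expectation of $\prod_{B\in J}\phi_B$ under $P_\varepsilon$. The joint cumulants $\kappa_J$ are the polynomials in $P_\varepsilon$ defined by
$$\mu_J=\sum_{\text{partitions }\mathcal P\text{ of }J}\ \prod_{K\in\mathcal P}\kappa_K. \tag{11}$$
A joint cumulant vanishes when its variables split into two independent nonempty groups. This is a polynomial identity, so it remains valid with negative entries.

Regard $\kappa_J$ as a polynomial in the $\varepsilon_e$. If a set $F$ of links does not connect $J$, then $\kappa_J$ vanishes identically once we put $\varepsilon_e=0$ outside $F$. Hence the links occurring in any monomial of $\kappa_J$ connect $J$.

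Let $c_J$ be the coefficient of $\prod_{e\in S_J}\varepsilon_e$ in $\kappa_J$. Set all $\varepsilon_e$ equal to one number $\tau$. By Lemma 1, $\tau^{-s_J}\kappa_J$ is a polynomial in $\tau$ and the parameters, with value $c_J$ at $\tau=0$. For $\tau\ne0$, these polynomials, taken over all $J$ and all indicators, have Jacobian rank at most $de(M(r))$. Letting $\tau\to0$ gives the same bound for the family of all $c_J$.

It now suffices to show that each $P_S$ is a polynomial in the $c_J$. Put $\varepsilon_e=0$ outside $S$, keep the other $\varepsilon_e$ as variables, and let $K$ be a nonempty set of parts of $S$.

Sum out the parts of $S$ outside $S_K$, starting from the leaves. By (10) and the definition of $p_e$, a leaf attached by a link $e$ contributes $p_e$ if it contains the tail of $e$, and $\mathbf 1^T$ if it contains the head. So $\kappa_K$ involves only the variables $\varepsilon_e$ with $e\in S_K$. Each of its monomials contains all these variables. Consequently, modulo the squares $\varepsilon_e^2$,
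$$\kappa_K\equiv c_K\prod_{e\in S_K}\varepsilon_e .$$

The left side of (11) has degree at most one in each $\varepsilon_e$. Therefore
$$\mu_J=\sum_{\mathcal P}\ \prod_{K\in\mathcal P}\Big(c_K\prod_{e\in S_K}\varepsilon_e\Big),$$
where the sum is now over the partitions whose trees $S_K$ share no link. Let $J$ consist of all parts of $S$, and put $\varepsilon_e=1$ on $S$. This expresses every entry of $P_S$ as a polynomial in the $c_K$. Q.E.D.

### 4.3. Proof of Theorem 1

For a good link $e$, let $m_e^+$ and $m_e^-$ be its branch matrices on the side of the tail and of the head. In both we use the distributions $p_f$ on the other entering links.

These matrices have rank $r_e$ for generic parameters. Indeed, the table of an entering variable $Z_f$ belongs to a part outside the branch. By making its columns equal, we can give $p_f$ any prescribed value.

Fix generic parameters. Let $\mathcal T=\bigoplus_B\mathcal T_B$ be the space of first-order changes of the tables $T_B$ caused by changes of the parameters. Then $\dim\mathcal T_B=\dim B$. For $\delta\in\mathcal T$ and a polynomial $F$ in the tables, write $\delta F$ for the derivative of $F$ along $\delta$.

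*Changes of basis.* Let $g_e$ be an invertible normalized $r_e\times r_e$ matrix. Apply $g_e$ to the variable $Z_e$ on the side of the tail, and $g_e^{-1}$ on the side of the head. This is a change of parameters that replaces $p_e$ by $g_ep_e$ and preserves every other $p_f$. It preserves the observed distribution, all the $P_S$, and the branch matrices of all other links.

The tangent vectors to the group of such $g_e$ at the identity are the matrices $X_e$ with $\mathbf 1^TX_e=0$. They form a space of dimension $r_e(r_e-1)$. A family $X$ of such matrices, one for each good link, gives a vector $\gamma_X\in\mathcal T$ with
$$\gamma_Xm_e^+=m_e^+X_e^T,\qquad \gamma_Xm_e^-=-m_e^-X_e. \tag{12}$$
Since $m^+_e$ has full column rank, the map $X\mapsto\gamma_X$ is injective. Its image leaves the observed distribution unchanged to first order. This proves the upper bound in (1).

*Lower bound.* Let $\mathcal K$ be the space of $\delta\in\mathcal T$ with $\delta P_S=0$ for all $S$. By Lemma 2,
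$$de(M(r))\ge\dim\mathcal T-\dim\mathcal K. \tag{13}$$

Take $\delta\in\mathcal K$ and a good link $e$. Its two branches form a subtree of the ball of a good end of $e$. The corresponding tree distribution is $m_e^+(m_e^-)^T$, so
$$\delta m_e^+\,(m_e^-)^T+m_e^+\,(\delta m_e^-)^T=0.$$
Multiplying by a right inverse of $(m_e^-)^T$ shows that $\delta m_e^+=m_e^+X_e^T$ for some matrix $X_e$. Substituting back gives $\delta m_e^-=-m_e^-X_e$. The matrix $m_e^-$ is a conditional distribution given $Z_e$, so it is always normalized. Hence $\mathbf 1^TX_e=0$.

Choose $X_e$ in this way for every good link, and put $\delta'=\delta-\gamma_X$. Then $\delta'\in\mathcal K$. By (12), $\delta' m_e^\pm=0$ for every good link.

Let $B$ be a good part. The tree distribution of its ball is obtained from $T_B$ by applying, at each link of $B$, the branch matrix at the other end. The Kronecker product of these matrices has full column rank, and its derivative along $\delta'$ is zero. Hence $\delta'T_B=0$.

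Thus every element of $\mathcal K$ is the sum of some $\gamma_X$ and a vector supported on the parts that are not good. It follows that
$$\dim\mathcal K\le\sum_{e\text{ good}}r_e(r_e-1)+\sum_{B\text{ not good}}\dim B.$$
Together with (13), this proves the lower bound in (1). Q.E.D.

## 5. Proof of Theorem 2

We show that the descending run gives widths at which nothing is lost, and that the ascending run certifies visibility.

### 5.1. The Descending Run

**LEMMA 3.** *For the widths $r_e=\min\{\pi_e^*,\lambda_e^*\}$, we have $de(M(r))=de(M)$.*

**Proof:** Start with widths equal to the caps. After each round of the descending run, lower the widths one edge at a time to the smaller of the two new messages. We show that each such step preserves the set of distributions, with negative parameters allowed. A smaller width clearly adds no distributions, so we need only show that none is lost.

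Suppose the width of $e=u\to v$ is lowered from $s$ to $s'$. View $T_u$ as a matrix with rows indexed by $Z_e$, and $T_v$ as a matrix with columns indexed by $Z_e$.

The rank of $T_u$ is at most $|u|$. If $u$ is latent, it is also at most the product of the other widths at $u$. So it is at most the new value of $\pi_e$.

The table $T_v$ factors through the normalized matrix that sends $v$ to its outgoing variables and, if $v$ is observed, to its own value. This matrix has rank at most $b_v$. It maps the vectors with sum zero onto a space of dimension at most $b_v-1$. Hence the differences between columns of $T_v$ span a space of dimension at most $b_v-1$ times the product of the other incoming widths. So the rank of $T_v$ is at most the second term in (4).

It follows that one of the two matrices has rank at most $s'$. In each case we construct normalized matrices $E$ and $F$, of sizes $s\times s'$ and $s'\times s$.

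Suppose $T_u$ has rank at most $s'$. Its column space contains a normalized vector. Hence this space lies in the span of $s'$ independent normalized vectors, which we take as the columns of $E$. Let $F$ be a normalized left inverse of $E$. Then $EFT_u=T_u$.

Suppose $T_v$ has rank at most $s'$. Its row space contains $\mathbf 1^T$. Hence this space lies in the span of $s'$ independent rows with sum $\mathbf 1^T$, which we take as the rows of $F$. Any right inverse $E$ of $F$ is normalized, and $T_vEF=T_v$.

In both cases, inserting $EF$ on the link changes nothing. Absorbing $F$ into the table of $Z_e$ and $E$ into the table of $v$ gives width $s'$. Q.E.D.

### 5.2. The Ascending Run

**LEMMA 4.** *Every edge at a settled node is visible in $M(r)$.*

**Proof:** We work inside the ball of the settled node. Define branches of radius $s\le t$ as in Section 3.1, with $s$ in place of $t$. A branch of radius zero is empty, and its matrix has one row. We prove by induction on $s$ that each branch matrix of an edge $e$ can be given rank at least $\min\{r_e,x\}$, where $x$ is the message sent from that side after $s$ ascending rounds. The case $s=0$ is trivial, and the case $s=t$ gives the lemma.

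Let $e=u\to v$. Let $U$ be the rule (3) or (4) under consideration, and let $x_f$ be the values of its inputs after $s-1$ rounds. The corresponding smaller branches have disjoint parameters. By induction we can give them ranks at least $k_f=\min\{r_f,x_f\}$. We prove two claims.

*Claim 1: The branch matrix can be given rank at least $\min\{r_e,U(k)\}$.*

Let $a$ be the product of the $k_f$ over the incoming edges $f\neq e$ of the sender. The Kronecker product of their branch matrices has rank at least $a$, and the sum of its rows is normalized. So its row space contains independent normalized vectors $y_1,\dots,y_a$. By choosing the table of the sender, we can prescribe its distribution under each $y_i$ freely.

For each outgoing edge $f\ne e$ of a latent sender, select $k_f$ states of $Z_f$ whose columns in the smaller branch matrix are independent. Linear combinations of rows then distinguish all tuples of selected states.

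If the sender is an observed tail $u$, make $u$ uniform and let $Z_e$ be a function of $u$ that takes all $r_e$ values.

If the sender is a latent tail $u$, put $\rho=\min\{r_e,U(k)\}$. Assign distinct pairs $(i,z)$ to $\rho$ states of $u$, where $i\le a$ and $z$ is a tuple of selected states. Under $y_i$, let $u$ be uniform on the states with first entry $i$, whenever there are any. Let each of the $\rho$ states emit its tuple $z$ and a separate value of $Z_e$. The row combinations belonging to the assigned pairs give a nonsingular diagonal matrix of size $\rho$.

If the sender is the head $v$, let $b$ be the value of $b_v$ computed from $k$. We can distinguish $b$ states of $v$, either directly or by letting them emit distinct tuples. For the first state of $Z_e$, let $v=1$ under every $y_i$. Assign distinct pairs $(i,j)$, with $i\le a$ and $2\le j\le b$, to as many further states of $Z_e$ as possible. For the state $(i,j)$, let $v=j$ under $y_i$, and let $v=1$ under every other $y_{i'}$. This gives $\min\{r_e,1+(b-1)a\}$ independent columns.

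*Claim 2: $\min\{r_e,U(k)\}=\min\{r_e,U(x)\}$.*

This is clear if $k=x$. Otherwise some input has $k_f=r_f<x_f$. At the fixed point, $r_f$ is then the message travelling along $f$ in the opposite direction, and that message is below its cap.

Suppose the sender is a latent tail $u$. If $f$ leaves $u$, then $r_f=\pi_f^*\ge\lambda_e^*$. If $f$ enters $u$, then $r_f=\lambda_f^*\ge b_u^*\ge\lambda_e^*$. In both cases $k_f\ge r_e$, so $U(k)\ge r_e$.

Suppose the sender is the head $v$. If $f$ can be chosen in $Out(v)$, then $r_f=\pi_f^*\ge\pi_e^*\ge r_e$, and again $U(k)\geq r_e$. Otherwise $k$ and $x$ give the same value of $b_v$. If that value is one, then $U(k)=U(x)=1$. If it is larger, then $b_v^*\ge2$, so $r_f=\lambda^*_f\ge\pi_e^*\ge r_e$ and $U(k)\ge r_e$.

The two claims complete the induction. Q.E.D.

### 5.3. Proof of Theorem 2

The part $\{v\}$ of $M(r)$ has
$$n_v=a_v(|v|-1)+|v|\sum_{e\in Out(v)}(r_e-1)\le w_v$$
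parameters. If $v$ is observed, they can generically be read from $T_v$. If $v$ is latent, multiply $T_v$ by a free distribution on the $a_v$ joint states of its incoming variables. Reversing the edge into $v$ then gives the model $L_v$. In both cases the part has dimension $d_v$.

By Lemma 4, settled nodes are good. By Lemma 3 and Theorem 1,
$$-\sum_{v\text{ not good}}d_v\;\le\; de(M)-\beta(M)\;\le\sum_{e\text{ not good}}r_e(r_e-1).$$
If an edge is not good, its tail $u$ is not good, and $r_e(r_e-1)\le|u|(r_e-1)$. So both sums are at most $\sum_{v\text{ not good}}n_v$. This proves (7). If the girth exceeds $4d$, every node is settled for $t=d$, and $de(M)=\beta(M)$.

Now let $M$ be regular. Then $\pi_e=|u|$ and $\lambda_e=\min\{|u|,A_e\}$ form a fixed point of (3) and (4), with $b_v=|v|$ for all $v$. No fixed point can exceed these values. Hence $r_e=\min\{|u|,A_e\}$.

We claim that for every node $v$,
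$$a_v(|v|-1)+\sum_{e=u\to v}(|u|-r_e)(r_e-1)=(|v|-1)\prod_{u\in Pa(v)}|u|. \tag{14}$$
This is immediate if $r_e=|u|$ for all incoming edges. If $A_e<|u|$, then $u$ has more states than every other parent of $v$, so there is only one such edge. Both sides then equal $|u|(A_e-1)$.

Summing (14) over $v$ gives $\sum_v n_v-\sum_e r_e(r_e-1)=ds(M)$. For a latent node $H$ we have $n_H-d_H=ds(L_H)-de(L_H)$. Therefore
$$\beta(M)=ds(M)-\sum_{H\text{ latent}}\big(ds(L_H)-de(L_H)\big). \tag{15}$$

Each $M^H$ is a regular polytree, so $de(M^H)=\beta(M^H)$. Its edges at $H$ have the same widths as in $M$. Applying (15) to it gives
$$ds(M^H)-de(M^H)=ds(L_H)-de(L_H).$$
This proves (8). Q.E.D.

### 5.4. Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1:** From round $k+1$ of the ascending run onward, every $\lambda$ message is at least two. So is every $b_v$ computed from these messages.

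Say that a quantity *lags* if it is below its value at $(\pi^*,\lambda^*)$. Suppose a message $m_0$ lags after round $t=(2q-1)(k+1)$. A lagging message is below its cap and has an input that lagged one round earlier. For rule (4), choose this input in $Out(v)$ if $b_v$ lags, and in $In(v)$ otherwise.

We obtain messages $m_0,m_1,\dots$, where $m_j$ lags after round $t-j$. Let $c_j$ be its value then. The edges of these messages form a walk in which consecutive edges are distinct.

Consider the step from $m_j$ to $m_{j+1}$, where
$$0\le j<t-k-1=(q-1)(2k+2),$$
and let $v$ be the sender of $m_j$. If both edges enter $v$, then (4) gives $c_j>c_{j+1}$. Otherwise $v$ is latent and $c_j\ge c_{j+1}$. The latter inequality is strict if $v$ has an outgoing edge other than these two.

So in a run of steps with $c_j=c_{j+1}$, the walk first goes against the arrows and then along them, turning at most once. Every sender in the run, except the turning node, is latent and has a single child. By hypothesis, each of the two stretches contains at most $k$ such senders.

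Hence any $2k+2$ consecutive steps include a strict decrease. It follows that $c_0\ge q$, which is impossible for a lagging message. Q.E.D.

**Proof of Corollary 1:** The model is regular and all widths equal $q$. We use (15), ignoring observed variables of $L_H$ that have one state. All the others have at least $q$ states.

An LC model with $q$ classes and at least three observed variables, each with at least $q$ states, is generically identifiable up to permutation of the classes (Kruskal, 1977; Allman *et al.*, 2009). Its two dimensions therefore agree.

The nodes counted by $m$ are those for which $L_H$ has exactly two observed variables. These have $q$ and $a$ states for some $a\geq q$, and every joint distribution is possible. So $de(L_H)=aq-1$, while $ds(L_H)=aq-1+q(q-1)$. Q.E.D.

## 6. Proof of Theorem 3

**LEMMA 5.** *Consider either message on an edge at a clear node. The probability that it lags after $t$ ascending rounds is at most $(1-\alpha^{q-1})^{\lfloor t/2\rfloor}$.*

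**Proof:** The message is computed on a branch, which is a tree. Let level $j$ consist of the nodes of the branch at distance $j$ from the sender. Fix $s\le t-2$, and reveal which nodes on the levels below $s$ are observed.

Give the messages sent from level $s$ toward the sender their largest possible fixed-point values, namely $\pi_e=|u|$ and $\lambda_e=\min\{|u|,A_e\}$. Propagate them to level zero, and call the results *upper values*. They depend only on what has been revealed. By monotonicity they are at least the values at $(\pi^*,\lambda^*)$.

We claim the following for each of these messages. If it is sent from level $j\le s$ and has upper value at least $h$, then there are at most $h-1$ nodes on levels $s$ and $s+1$ whose being observed makes it at least $h$ after $s+2-j$ ascending rounds. We may assume $h\ge2$, and we use downward induction on $j$.

Let $j=s$. For a $\pi$ message it suffices to observe the sender. For a $\lambda$ message, observe the sender and $h-2$ of its other parents, or all of them if there are fewer.

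Let $j<s$. Start with all inputs equal to one, and raise them in unit steps toward their upper values until the output reaches $h$. In rule (4), first raise inputs in $Out(v)$ until $b_v$ has its upper value, and then raise inputs in $In(v)$. Every step increases the output. So the final input values $h_f$ satisfy $\sum_f(h_f-1)\le h-1$. The union of the sets given by induction for these values proves the claim.

At level zero, the claim gives at most $q-1$ unrevealed nodes whose being observed prevents the message from lagging after round $t$. They are all observed with conditional probability at least $\alpha^{q-1}$. Repeating the argument for $s=0,2,\dots,2\lfloor t/2\rfloor-2$ proves the lemma. Q.E.D.

**Proof of Theorem 3:** A clear node $v$ is settled unless one of the $2\deg(v)$ messages on its edges lags. So (9) follows from (7) and Lemma 5.

In the random graph, $w_v\le2q^{\deg(v)+2}$, and all exponential moments of $\deg(v)$ are bounded uniformly in $n$. Hence $\mathbb E[w_v^2]$ and $\mathbb E[\deg(v)w_v]$ are bounded by a constant $C=C(c,q)$.

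If $v$ is not clear, it lies in a connected subgraph with at most $5t$ nodes and as many edges as nodes. For fixed $t$ this has probability $O(1/n)$. By the Cauchy–Schwarz inequality, the first sum in (9) has expectation $o(n)$. Thus
$$\limsup_{n\to\infty}\frac1n\,\mathbb E\,|de(M)-\beta(M)|\le 2C(1-\alpha^{q-1})^{\lfloor t/2\rfloor}.$$
Letting $t\to\infty$ completes the proof. Q.E.D.

## 7. Conclusion

The reduction of effective dimension to LC models does not require a network to be singly connected. It holds for all cardinalities once the girth exceeds four times the depth, and no smaller factor suffices. The formula needs only integer propagation and one LC model per latent node, with no inference in the whole network. For other networks, its error is bounded by the sizes of the tables at nodes that lie near a short loop or whose messages have not yet reached the widths.

Two limitations remain. As for polytrees, the dimensions of the LC models must in general be computed separately. Also, to obtain an exact answer in the presence of short loops, one must enclose them in parts and apply Theorem 1. Proposition 2 shows that such loops can create redundancy that appears in none of the models $M^H$.
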